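# The Gap at Zero of Indefinite Ghost Wishart Matrices and the Sine$_\beta$ Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=W^TW\Sigma$, where $W$ is an $L\times N$ matrix of ghost $\beta$-normals and $\Sigma$ is an invertible diagonal matrix of any signature. We study the gap in the spectrum of $A$ around zero. When $\beta(L-N+1)=2$ and $\Sigma$ is positive definite, the smallest eigenvalue is known to be exponential. We show that for indefinite $\Sigma$, under the same condition on $L$, this law is replaced by an average over Sine$_\beta$, the bulk limit of the $\beta$-ensembles. The formula is exact for every finite $N$ and every $\beta>0$, and these gap probabilities in turn determine Sine$_\beta$. Square complex matrices are included, and we give a companion formula for symmetric gaps of square real matrices. For every $L>N-1$ we obtain the distribution of each edge of the gap separately, and a weighted formula for the two edges together.

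## Problem Statement

Let $W$ be an $L\times N$ matrix of independent $\beta$-normals, scaled so that $|W_{ij}|\sim\chi_\beta$. Let $\Sigma=\mathrm{diag}(x_1,\dots,x_N)$ have nonzero real entries. Denote by $\lambda_+$ the smallest positive eigenvalue of $A=W^TW\Sigma$ and by $-\lambda_-$ its negative eigenvalue nearest zero, with $\lambda_\pm=\infty$ if there is none. The denominator of the condition number is $|\lambda_{\min}|=\min(\lambda_+,\lambda_-)$. Throughout,

$$\theta=\beta/2,\qquad \alpha=\theta(L-N+1).$$

The case $\alpha=1$ contains the $N\times N$ complex and the $(N+1)\times N$ real matrices. In this case a positive definite $\Sigma$ gives $\Pr(\lambda_+>s)=e^{-s\,\mathrm{tr}\,\Sigma^{-1}/2}$ [2, 3]. What takes the place of this law when $\Sigma$ is indefinite?

Movassagh and Edelman [1] found the ratio $\lambda_+/\lambda_-$ for $N=2$ and all $\beta$. For $\beta=2$ the joint eigenvalue density is known for all $N$ [5]. We show that for $\alpha=1$, every $N$ and every $\beta>0$,

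$$\Pr(\lambda_+>s,\ \lambda_->t)=e^{-\frac{s-t}{4}\mathrm{tr}\,\Sigma^{-1}}\;\mathbb E\prod_{j=1}^N\zeta_\beta\!\left(\frac{i(s+t)}{\beta x_j}\right)^{-\beta/2},\qquad s,t\ge0. \tag{1}$$

Here

$$\zeta_\beta(z)=\lim_{\rho\to\infty}\prod_{\xi\in\mathrm{Sine}_\beta,\ |\xi|<\rho}(1-z/\xi)$$

is the stochastic zeta function of Valkó and Virág [6], introduced for $\beta=2$ in [7]. The process has intensity $1/2\pi$, and almost surely $\sum\xi^{-2}$ and the principal value of $\sum\xi^{-1}$ converge [6]. Powers of such functions are continued along the imaginary axis from the value $1$ at the origin. The general $\beta$ ratio formula of [6] needs all arguments in the denominator to lie in one half-plane. An indefinite $\Sigma$ puts them in both.

For a general ghost we define the eigenvalues one column at a time. If $\lambda_1,\dots,\lambda_{m-1}$ belong to the first $m-1$ columns, then those of the first $m$ columns are the eigenvalues of the real matrix

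$$\mathrm{diag}(\lambda_1,\dots,\lambda_{m-1},0)+x_m vv^T,\qquad v\sim(\chi_\beta,\dots,\chi_\beta,\chi_{\beta(L-m+1)})^T, \tag{2}$$

with fresh independent entries in $v$. Any real $L>N-1$ is allowed, so $\alpha=1$ is available for every $\beta$.

For $\beta=1,2,4$ and integer $L$, rotation invariance of the $m$-th column shows that (2) gives the nonzero eigenvalues of $W\Sigma W^*$. For $N=2$ it is the matrix $R\Sigma R^T$ of [1]. For positive $\Sigma$ it is the $\beta$-Wishart model of [3, 4].

## Distribution of the Edges of the Gap

Fix $s,t\ge0$ with $s+t>0$, and real $a,b>-1$ with $a+b=\alpha-1$. Put

$$c=\frac{s-t}2,\qquad r=\frac{s+t}2,\qquad a_n=a+n\theta,\qquad b_n=b+n\theta .$$

For a list $\lambda$ of nonzero reals let $P(z)=\prod_j(1-z/\lambda_j)$, and let $\mathbf 1(\lambda)$ indicate that no $\lambda_j$ lies in $[-t,s]$. For real $h_1\le\dots\le h_n$ put $z_k=c+irh_k$ and

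$$\Psi_n(\lambda;h)=\mathbf 1(\lambda)\,P(s)^{a_n}P(-t)^{b_n}\prod_{k=1}^n\prod_j(1-z_k/\lambda_j)^{-\theta}.$$

The powers are principal. When $\mathbf 1(\lambda)=1$ we have $\mathrm{Re}(1-z_k/\lambda_j)=1-c/\lambda_j>0$, so

$$|\Psi_n(\lambda;h)|\le\Psi_n(\lambda;0). \tag{3}$$

We compute $\mathbb E\Psi_0$ by integrating out the columns of $W$, last column first. Each column that is removed adds one point to $h$.

### Integrating out a column

Let $0\le n<N$, and let $\lambda$ and $\tilde\lambda$ be the eigenvalues before and after step $m=N-n$ of (2). Put $y=1/(2x_m)$, $\gamma_0=v_m^2/2$, and $\gamma_j=v_j^2/2$ for $1\le j<m$. Then $\gamma_0$ is a gamma variable of shape $\alpha+n\theta$, and the other $\gamma_j$ have shape $\theta$. The determinant of a rank one update gives

$$\tilde P(z)=P(z)\,\frac{F(z)}{\gamma_0},\qquad F=\gamma_0+F_0,\qquad F_0(z)=-yz+\sum_{j\ge1}\gamma_j\Big(1-\frac1{1-z/\lambda_j}\Big). \tag{4}$$

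If some $\lambda_j$ lies in $[-t,s]$, then $F$ falls from $\gamma_0>0$ at the origin to $-\infty$ at the nearest such point, and so $\mathbf 1(\tilde\lambda)=0$.

Assume from now on that $\mathbf 1(\lambda)=1$. Then $F$ is concave on $[-t,s]$. Hence $\mathbf 1(\tilde\lambda)=1$ exactly when $F(s)>0$ and $F(-t)>0$, and these two inequalities by themselves force $\gamma_0=F(0)>0$.

On the line $\mathrm{Re}\,z=c$,

$$\mathrm{Re}\,\frac1{1-z/\lambda_j}\le\frac1{1-c/\lambda_j}\le\frac12\Big(\frac1{1-s/\lambda_j}+\frac1{1+t/\lambda_j}\Big), \tag{5}$$

the second step being convexity. So on this line $\mathrm{Re}\,F(z)\ge\frac12\big(F(s)+F(-t)\big)$, which is positive when $\mathbf 1(\tilde\lambda)=1$. We may then raise (4) to the power $-\theta$ factor by factor, because both sides are continuous along the line and agree at $z=c$.

The density of $\gamma_0$ contributes $\gamma_0^{\alpha+n\theta-1}$, and (4) contributes $\gamma_0^{-a_n-b_n+n\theta}$. These cancel since $a+b=\alpha-1$. Writing $u_+^a=u^a\mathbf 1_{u>0}$,

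$$\mathbb E_{\gamma_0}\Psi_n(\tilde\lambda;h)=\frac{\Psi_n(\lambda;h)}{\Gamma(\alpha+n\theta)}\int_{\mathbb R}e^{-\gamma_0}F(s)_+^{a_n}F(-t)_+^{b_n}\prod_{k=1}^nF(z_k)^{-\theta}\,d\gamma_0. \tag{6}$$

We insert
$$F(z_k)^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty\tau_k^{\theta-1}e^{-\tau_kF(z_k)}\,d\tau_k.$$
The resulting integral converges absolutely, because $\mathrm{Re}\,F(z_k)\ge\sqrt{F(s)F(-t)}$.

Put $T=\sum_k\tau_k$ and $p=\frac12(1+T)+i\omega$. For real $u,u'$,

$$\int_{\mathbb R}e^{-(1+T)\gamma_0}(\gamma_0+u)_+^{a_n}(\gamma_0+u')_+^{b_n}\,d\gamma_0=\frac{\Gamma(a_n+1)\Gamma(b_n+1)}{2\pi}\int_{\mathbb R}\frac{e^{pu+\bar pu'}\,d\omega}{p^{a_n+1}\bar p^{\,b_n+1}}. \tag{7}$$

This is Fourier inversion, in the variable $u-u'$, for the density of a difference of two gamma variables. That density is continuous and has an integrable transform because $a_n+b_n>-1$.

Introduce the complex measure

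$$\mu_n(d\tau,d\omega)=\frac{\Gamma(a_n+1)\Gamma(b_n+1)}{2\pi\,\Gamma(\alpha+n\theta)\Gamma(\theta)^n}\;\frac{\prod_k\tau_k^{\theta-1}\,d\tau\,d\omega}{p^{a_n+1}\bar p^{\,b_n+1}}$$

and the linear functional

$$\ell(f)=pf(s)+\bar pf(-t)-\sum_k\tau_kf(z_k).$$

Integrating $|p|^{-a_n-b_n-2}$ over $\omega$ gives a multiple of $(1+T)^{-\alpha-2n\theta}$, so $\mu_n$ has finite total variation. By (7) with $u=u'=0$ and a beta integral, its total mass is $1$. By (7) with $u=F_0(s)$ and $u'=F_0(-t)$, the right side of (6) equals $\Psi_n(\lambda;h)\int e^{\ell(F_0)}d\mu_n$.

Since $\ell(1)=1$,

$$\ell(F_0)=-y\,\ell(z)+\sum_{j\ge1}\gamma_j\big(1-Q(\lambda_j)\big),\qquad Q(u)=\ell\Big(\frac1{1-z/u}\Big).$$

We have $\mathrm{Re}\,\ell(z)=c$. Also $\mathrm{Re}\,Q(\lambda_j)$ is at least the right side of (5), which is positive and free of $\tau,\omega$. So the remaining $\gamma_j$ may be averaged under the integral:

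$$\mathbb E\big[\Psi_n(\tilde\lambda;h)\mid\lambda\big]=\Psi_n(\lambda;h)\int e^{-y\ell(z)}\prod_jQ(\lambda_j)^{-\theta}\,d\mu_n. \tag{8}$$

### The new points

The computation can be repeated because the zeros of $Q(u)/u$ again lie on the line $\mathrm{Re}\,u=c$. Define $h'_1,\dots,h'_{n+1}$ by

$$\frac p{w+i}+\frac{\bar p}{w-i}-\sum_{k=1}^n\frac{\tau_k}{w-h_k}=\frac{\prod_l(w-h'_l)}{(1+w^2)\prod_k(w-h_k)}. \tag{9}$$

Multiplying by $1+w^2$ gives

$$\frac{\prod_l(w-h'_l)}{\prod_k(w-h_k)}=w-d-\sum_k\frac{e_k}{w-h_k},\qquad e_k=\tau_k(1+h_k^2),\quad d=\sum_k\tau_kh_k-2\omega. \tag{10}$$

Thus $h'$ is the spectrum of the real symmetric arrow matrix with diagonal $(h_1,\dots,h_n,d)$ and border $(\sqrt{e_k})$. In particular $h'$ is real, it interlaces $h$, and $d=\sum h'_l-\sum h_k$.

Substitute $u=c+irw$ in (9) and put $z'_l=c+irh'_l$. Then

$$Q(u)=\frac{\prod_l(1-z'_l/u)}{(1-s/u)(1+t/u)\prod_k(1-z_k/u)}.$$

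The coefficient of $1/u$ at infinity gives $\ell(z)=c-ird$.

The argument of $1-(c+irw)/\lambda_j$ is monotone in real $w$ and lies in $(-\pi/2,\pi/2)$. By interlacing, its alternating sum over $h'$ and $h$ lies in the same interval. Hence $Q(\lambda_j)^{-\theta}$ may also be taken factor by factor, and (8) becomes

$$\mathbb E\big[\Psi_n(\tilde\lambda;h)\mid\lambda\big]=\int e^{-y(c-ird)}\,\Psi_{n+1}(\lambda;h')\,d\mu_n. \tag{11}$$

Both sides vanish when $\mathbf 1(\lambda)=0$, so (11) holds for all $\lambda$.

When no columns remain, $\Psi_N=1$. We have not assumed the $h_k$ distinct, so (11) applies at $h=0$. With (3), downward induction on $n$ shows that every $\Psi_n(\tilde\lambda;0)$ is integrable. This justifies iterating (11), and

$$\mathbb E\Psi_0=e^{-\frac c2\mathrm{tr}\,\Sigma^{-1}}\int\exp\Big(\frac{ir}2\sum_{n=1}^N\frac{d_n}{x_{N+1-n}}\Big)\,d\mu_0\cdots d\mu_{N-1}. \tag{12}$$

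Here $h^{(1)},\dots,h^{(N)}$ are the successive lists produced by (10), starting from the empty list, and $d_n=\sum_k h_k^{(n)}-\sum_k h_k^{(n-1)}$.

### Change of variables

It remains to identify the measure on these lists. Let $\Delta(h)=\prod_{k<l}|h_k-h_l|$. For distinct $h_k$, the map $(e,d)\mapsto h'$ is a bijection onto the lists that strictly interlace $h$. Residues in (10) and (9), together with Cauchy's determinant, give

$$\prod_ke_k=\frac{\prod_{k,l}|h_k-h'_l|}{\Delta(h)^2},\qquad 2p=\frac{\prod_l(1-ih'_l)}{\prod_k(1-ih_k)},\qquad\left|\frac{\partial(e,d)}{\partial h'}\right|=\frac{\Delta(h')}{\Delta(h)}.$$

This is the usual Jacobian of a bordered matrix [13]. Interlacing again lets us take powers of $p$ factor by factor. Write $\mu_n(h,h')$ for the density of $\mu_n$ in the variables $h'$, and define the Cauchy weight on ordered lists by

$$M_n^{a,b}(h)\propto\Delta(h)^\beta\prod_{k=1}^n(1-ih_k)^{-a-1-(n-1)\theta}(1+ih_k)^{-b-1-(n-1)\theta}.$$

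In the product $M_n^{a,b}\mu_n$ all powers of $1\pm ih_k$ cancel, which leaves

$$M_n^{a,b}(h)\,\mu_n(h,h')=M_{n+1}^{a,b}(h')\,\Lambda(h',h),\qquad \Lambda(h',h)=\frac{\Gamma((n+1)\theta)}{\Gamma(\theta)^{n+1}}\,\frac{\Delta(h)\prod_{k,l}|h_k-h'_l|^{\theta-1}}{\Delta(h')^{\beta-1}}. \tag{13}$$

We use two known facts about $\Lambda$.

**(i)** It is the Dixon–Anderson probability density of the zeros $h$ of $\sum_lD_l/(w-h'_l)$, where $D$ is Dirichlet with all parameters $\theta$ [11, Proposition 1.2].

**(ii)** If $h^{(N-1)},\dots,h^{(1)}$ are drawn successively from $h^{(N)}=h$ by $\Lambda$, then $\mathbb E\exp(\sum_nu_nd_n)$ is the multivariate Bessel function ${}_0F_0^{(\beta)}(h,u)$. It is symmetric in $u_1,\dots,u_N$ [14, 15].

Both $\mu_n$ and $\Lambda$ have mass $1$. By induction, then, each $M_n^{a,b}$ is absolutely integrable and can be normalized to have integral $1$, and (13) holds with this normalization. Inserting (13) and (ii) in (12), we arrive at the following.

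**Theorem 1.** *Let $\beta>0$ and $L>N-1$, and let $\Sigma$ be invertible of any signature. For $s,t\ge0$ not both zero, and $a,b>-1$ with $a+b=\alpha-1$,*

$$\mathbb E\Big[\mathbf 1_{\lambda_+>s,\,\lambda_->t}\prod_{j=1}^N\Big(1-\frac s{\lambda_j}\Big)^a\Big(1+\frac t{\lambda_j}\Big)^b\Big]=e^{-\frac{s-t}4\mathrm{tr}\,\Sigma^{-1}}\int M_N^{a,b}(h)\;{}_0F_0^{(\beta)}\Big(h,\tfrac{i(s+t)}4\Sigma^{-1}\Big)\,dh. \tag{14}$$

In particular, $t=a=0$ removes the weight. For every $L>N-1$,

$$\Pr(\lambda_+>s)=e^{-\frac s4\mathrm{tr}\,\Sigma^{-1}}\int M_N^{0,\alpha-1}(h)\;{}_0F_0^{(\beta)}\Big(h,\tfrac{is}4\Sigma^{-1}\Big)\,dh.$$

Replacing $\Sigma$ by $-\Sigma$ gives the distribution of $\lambda_-$.

Comment: For $\beta=1,2,4$, (14) can be read as a Fourier transform on a cone of positive definite matrices. In that form it is Shimura's relation between two confluent hypergeometric integrals [8]. For $\Sigma=I$ and $\beta=2$ it is Winn's identity [9]. Forrester [10] evaluated the right side for $\Sigma=I$ and all $\beta$ when one of the exponents is a nonnegative integer. The compatibility of Cauchy weights with $\Lambda$ goes back to Neretin [12]. The new step is (11), which needs no matrices and allows any signs.

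## Distribution of the Gap

Now take $a=b=\delta=(\alpha-1)/2$, so that $\delta>-1/2$. The $\mu_n$ are then probability measures, and they generate an infinite Markov chain $h^{(1)},h^{(2)},\dots$. We factor the right side of (12) by conditioning on the tail of this chain. The idea is the ergodic decomposition of Borodin and Olshanski [16] and Qiu [17] for $\beta=2$, and of Assiotis and Najnudel [11] for general $\beta$.

Let $\mathcal F_n$ be generated by $h^{(n)},h^{(n+1)},\dots$, and let $\mathcal F=\bigcap_n\mathcal F_n$. By (13) and (ii), $d_1,\dots,d_n$ are exchangeable given $\mathcal F_n$. De Finetti's theorem gives

$$\mathbb E\exp\Big(i\sum_{j=1}^Nu_jd_j\Big)=\mathbb E\prod_{j=1}^N\phi(u_j),\qquad \phi(u)=\lim_{n\to\infty}\frac1n\sum_{j\le n}e^{iud_j}. \tag{15}$$

The limit is $\mathcal F$-measurable, because $d_j$ is $\mathcal F_n$-measurable for $j>n$. Conditional exchangeability and reverse martingale convergence therefore give

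$$\phi(u)=\mathbb E[e^{iud_1}\mid\mathcal F]=\lim_{n\to\infty}\mathbb E[e^{iud_n}\mid h^{(n)}].$$

Summing the zeros in (i) shows that, given $h^{(n)}$, the variable $d_n$ is distributed as $\sum_kD_kh_k^{(n)}$. Let $Y_n$ be an independent gamma variable of shape $n\theta$. The products $Y_nD_k$ are independent gamma variables of shape $\theta$, so

$$\mathbb E\big[e^{iud_nY_n/(n\theta)}\mid h^{(n)}\big]=\prod_{k=1}^n\Big(1-\frac{iuh_k^{(n)}}{n\theta}\Big)^{-\theta}.$$

Since $Y_n/(n\theta)\to1$ in probability and the law of $d_n$ does not depend on $n$, this product tends to $\phi(u)$ in $L^1$.

The substitution $h_k=\cot(\varphi_k/2)$ turns $M_n^{\delta,\delta}$ into the circular Jacobi ensemble, whose density is proportional to $\prod_{k<l}|e^{i\varphi_k}-e^{i\varphi_l}|^\beta\prod_k|1-e^{i\varphi_k}|^{2\delta}$. Li and Valkó [18, Eq. (24) and Corollary 15] prove that for $\beta>0$ and $\delta>-1/2$,

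$$\prod_{k=1}^n\frac{\sin(\varphi_k/2-z/2n)}{\sin(\varphi_k/2)}=\cos^n\!\Big(\frac z{2n}\Big)\prod_{k=1}^n\Big(1-h_k\tan\frac z{2n}\Big)$$

converges in law, uniformly on compact sets, to a random entire function $\zeta_{\beta,\delta}$. Its zeros are real and form the Hua–Pickrell process. For $\delta=0$ the limit is $\zeta_\beta$ [6, Theorem 3].

It follows that $\prod_k(1-zh_k^{(n)}/2n)$ converges in law to $\zeta_{\beta,\delta}(z)$ as well. The limit has no zeros on the imaginary axis, so the powers converge there. Hence $\phi(u)$ and $\zeta_{\beta,\delta}(2iu/\theta)^{-\theta}$ have the same finite-dimensional distributions. Combining this with (12) and (15) gives the distribution we were seeking.

**Theorem 2.** *Let $\beta>0$ and $L>N-1$, let $\Sigma$ be invertible of any signature, and put $\delta=(\alpha-1)/2$. For $s,t\ge0$,*

$$\mathbb E\Big[\mathbf 1_{\lambda_+>s,\,\lambda_->t}\prod_{j=1}^N\Big(1-\frac s{\lambda_j}\Big)^\delta\Big(1+\frac t{\lambda_j}\Big)^\delta\Big]=e^{-\frac{s-t}4\mathrm{tr}\,\Sigma^{-1}}\;\mathbb E\prod_{j=1}^N\zeta_{\beta,\delta}\!\left(\frac{i(s+t)}{\beta x_j}\right)^{-\beta/2}.$$

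*In particular, (1) holds when $\beta(L-N+1)=2$.*

The formula can also be read backwards. Call a random entire function $Z$ *admissible* if $Z(0)=1$ and $Z$ is almost surely a locally uniform limit of real polynomials with real zeros. For real $v$ the variable $Z(iv)^{-\theta}$ then has modulus at most $1$, and its conjugate is $Z(-iv)^{-\theta}$.

As $N$ and $\Sigma$ vary, the averages in (1) run through all mixed moments of these bounded variables and their conjugates. They therefore fix the law of $Z$ on the imaginary axis, and so everywhere.

**Theorem 3.** *Fix $\beta>0$. If (1) holds with an admissible $Z$ in place of $\zeta_\beta$, for all $N$ and all invertible $\Sigma$ with $L=N-1+2/\beta$, then $Z$ has the law of $\zeta_\beta$.*

Comment: Indefiniteness is essential here. For positive $\Sigma$, setting $s=0$ in (1) shows that the average on its right side is $e^{-(s+t)\mathrm{tr}\,\Sigma^{-1}/4}$, which recovers the exponential law. The zero-free function $Z(z)=e^{-qz/2}$, with $q$ standard Cauchy, has the same averages.

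## Special Cases

### Complex Matrices $\beta=2$

Let $L=N$ and $\mathrm{tr}\,\Sigma^{-1}=0$. The right side of (1) is $\mathbb E\prod_\xi\big(1-f(\xi/(s+t))\big)$, where

$$f(\xi)=1-\prod_{j=1}^N\Big(1-\frac i{2x_j\xi}\Big)^{-1}.$$

This function is bounded and is $O(\xi^{-2})$ at infinity. The process Sine$_2$ is determinantal with kernel $\frac1{2\pi}\int_{-1/2}^{1/2}e^{iu(\xi-\xi')}du$, so the average is a Fredholm determinant. After a Fourier transform,

$$\Pr(\lambda_+>s,\ \lambda_->t)=\det(I-k)_{L^2(-t,s)},\qquad k(u,u')=\frac1{2\pi}\int_{\mathbb R} f(\xi)e^{i\xi(u-u')}d\xi. \tag{16}$$

### Real Matrices $\beta=1$

Eq. (1) covers $L=N+1$. The square case has $\alpha=1/2$, but it reduces to that one.

Give a positive definite matrix $S$ and a vector $v\in\mathbb R^N$ the joint density proportional to $\exp(-\frac12\mathrm{tr}\,S(I+vv^T))$, and put $C=(I+vv^T)^{1/2}$. Integrating out $v$ shows that $S$ is Wishart with $L=N$. Given $v$, the matrix $CSC$ is Wishart with $L=N+1$. The density of $v$ is proportional to $(1+|v|^2)^{-(N+1)/2}$, so we may write $v_j=g_j/g_0$ with independent standard normals.

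Now $S\Sigma$ is similar to $(CSC)(C^{-1}\Sigma C^{-1})$. By orthogonal invariance and (1),

$$\Pr(|\lambda_{\min}|>s)=\mathbb E\prod_j\zeta_1(2is\,\eta_j)^{-1/2},$$

where the $\eta_j$ are the eigenvalues of $\Sigma^{-1}(I+vv^T)$, independent of $\zeta_1$.

Truncate $\zeta_1$ to the factors with $|\xi|<\rho$, and put $\kappa_{j\xi}=2is/(2is-x_j\xi)$. These numbers have nonnegative real part. By the rank one determinant formula, the product above becomes

$$\prod_{j,\xi}\Big(1-\frac{2is}{x_j\xi}\Big)^{-1/2}\;\prod_\xi\Big(1+g_0^{-2}\sum_jg_j^2\kappa_{j\xi}\Big)^{-1/2},$$

with the branches agreeing by continuity in $s$. The last product is the average of $\exp(-\frac12g_0^{-2}\sum_{j,\xi}g_j^2g_\xi^2\kappa_{j\xi})$ over new standard normals $g_\xi$. Averaging over $g_1,\dots,g_N$ first replaces it by $\prod_j(1+g_0^{-2}\sum_\xi g_\xi^2\kappa_{j\xi})^{-1/2}$.

As $\rho\to\infty$, the sum $\sum_\xi\kappa_{j\xi}$ converges as a principal value. The sum $\sum_\xi(g_\xi^2-1)\kappa_{j\xi}$ converges almost surely because $\sum\xi^{-2}<\infty$. Every factor has modulus at most $1$, so bounded convergence gives the following.

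**Theorem 4.** *For real $N\times N$ matrices $W$, any invertible $\Sigma$ and $s>0$,*

$$\Pr(|\lambda_{\min}|>s)=\mathbb E\prod_{j=1}^N\tilde\zeta\Big(\frac{2is}{x_j}\Big)^{-1/2},\qquad\tilde\zeta(z)=\zeta_1(z)\Big(1+\frac z{g_0^2}\;\mathrm{p.v.}\!\!\sum_{\xi\in\mathrm{Sine}_1}\frac{g_\xi^2}{z-\xi}\Big),$$

*where $g_0$ and the $g_\xi$ are independent standard normals.*

### General $\beta$

**The ratio of the two edges.** Let $\alpha=1$ and $\mathrm{tr}\,\Sigma^{-1}=0$. By (1), the joint survival function of $(\lambda_+,\lambda_-)$ depends only on $s+t$. So does its mixed distributional derivative, which is the joint law. Therefore $\lambda_+/(\lambda_++\lambda_-)$ is uniform on $(0,1)$ and independent of the width of the gap.

For every $N$, the folded ratio $\sigma=\max(\lambda_+/\lambda_-,\lambda_-/\lambda_+)$ thus has density $2/(1+\sigma)^2$ on $[1,\infty)$.

**The best signs.** Let $\alpha=1$, or let $W$ be real and square. Suppose that the magnitudes $|x_j|$ are fixed and come in equal pairs. Changing the sign of $x_j$ conjugates the $j$-th factor in (1) with $s=t$, or in Theorem 4. When each pair has opposite signs, the product equals its modulus.

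This choice of signs therefore maximizes $\Pr(|\lambda_{\min}|>s)$ for all $s$ at once. In particular, for even $N$ and $x_j=\pm1$, the balanced signature makes $|\lambda_{\min}|$ stochastically largest.

**Large $N$.** Let $\alpha=1$, $\mathrm{tr}\,\Sigma^{-1}=0$ and $\mathrm{tr}\,\Sigma^{-2}=1$, and let $N\to\infty$ with $\max_j|x_j|^{-1}\to0$. Expand $\log\zeta_\beta$ to second order at the origin. Bounded convergence in (1) gives

$$\Pr(|\lambda_{\min}|>s)\longrightarrow\mathbb E\exp\Big(-\frac{s^2}\beta\sum_{\xi\in\mathrm{Sine}_\beta}\frac1{\xi^2}\Big).$$

**Rank 2.** Here the Wishart side can be integrated, and (1) yields a formula for Sine$_\beta$. Take $\alpha=1$ and $\Sigma=\mathrm{diag}(\frac12,-\frac12)$. The first column gives a gamma variable $\lambda$ of shape $1+\theta$. By (4),

$$\gamma_0=\frac{\lambda_+\lambda_-}\lambda,\qquad\gamma_1=\frac{(\lambda-\lambda_+)(\lambda+\lambda_-)}\lambda,\qquad\left|\frac{\partial(\gamma_0,\gamma_1)}{\partial(\lambda_+,\lambda_-)}\right|=\frac w\lambda,\qquad w=\lambda_++\lambda_-.$$

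Put $u=\lambda-\lambda_+$ and $\nu=(\beta+1)/2$. The density of $(\lambda_+,\lambda_-)$ is proportional to

$$w\int_0^\infty\big(u(u+w)\big)^{\theta-1}e^{-2u-w}\,du\;\propto\;w^\nu K_{\nu-1}(w)=-\frac d{dw}\big(w^\nu K_\nu(w)\big),$$

where $K_\nu$ is the modified Bessel function. Integrating over $\lambda_+>s$ and $\lambda_->t$, and comparing with (1), we obtain for all $\beta>0$ and $v\ge0$

$$\mathbb E\,|\zeta_\beta(iv)|^{-\beta}=\frac{2^{1-\nu}}{\sqrt\pi\,\Gamma(1+\beta/2)}\int_{\beta v/2}^\infty w^\nu K_\nu(w)\,dw. \tag{17}$$

In particular,

$$\mathbb E|\zeta_1(iv)|^{-1}=\frac2\pi\int_{v/2}^\infty wK_1(w)\,dw,$$

$$\mathbb E|\zeta_2(iv)|^{-2}=e^{-v}\Big(1+\frac v2\Big),\qquad\mathbb E|\zeta_4(iv)|^{-4}=e^{-2v}\Big(1+\frac{5v}4+\frac{v^2}2\Big).$$

The last two are ratio averages of the kind computed by Borodin and Strahov [19].

## Consistency Checks

We report no simulations, but the formulas can be compared with three independent calculations.

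1. For $N=2$, $x_1=-x_2$ and $\beta(L-1)=2$, the condition number density of [1] reduces to $2/(1+\sigma)^2$, as found above.
2. For $\beta=2$ and $\Sigma=\mathrm{diag}(\frac12,-\frac12)$, the kernel in (16) is $\frac12e^{-|u-u'|}$. Its Fredholm determinant on an interval of length $w$ is $e^{-w}(1+w/2)$. Integrating the joint density $\frac12(\lambda_++\lambda_-)e^{-\lambda_+-\lambda_-}$ of [5] gives the same value.
3. For any $\beta$, the one-point term in the expansion of $\mathbb E\prod_\xi(1+v^2/\xi^2)^{-\theta}$ in correlation functions is
$$-\frac1{2\pi}\int_{\mathbb R}\big(1-(1+v^2/\xi^2)^{-\theta}\big)\,d\xi=-\frac{\Gamma(\theta+\frac12)}{\sqrt\pi\,\Gamma(\theta)}\,v.$$
This is the linear term of (17) at $v=0$.

## Future Work

We have the unweighted two-sided gap probability only for $\alpha=1$, and for symmetric gaps of square real matrices. For $\alpha>2$ no formula of the shape (1) can hold with an admissible $Z$. Indeed, at $N=1$ and $s=t$ its right side would be a characteristic function equal to $1-O(s^\alpha)$, and such a function is constant. It remains open which other values $\alpha\le2$ admit such a formula, and which point processes would appear in it.
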